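# THE RATE OF CONVERGENCE OF QUASI-NEWTON METHODS WITHOUT PROJECTIONS

Claude

*Autonomous unpublished manuscript*

The methods of Davidon and Lukšan minimize a quadratic function of $n$ variables in finitely many steps without exact line searches. We study them on uniformly convex functions whose Hessian is Lipschitz continuous at the minimizer. One member of the class, with a test for resetting its auxiliary vector, is shown to converge globally, Q-superlinearly and $(n+14)$-step quadratically, with R-order at least $1+(1-o(1))(\ln n)/n$. Nothing is assumed about the generated steps or matrices. Lukšan's six updates converge $O(n)$-step quadratically if the matrices and their inverses stay bounded and his bound on the parameter is large enough. Without a bound on the parameter, the R-order can be one.

## 1. INTRODUCTION

Davidon [1] showed that one auxiliary vector $u$ gives a positive definite variable metric method quadratic termination without exact line searches. Lukšan [2] removed the projections from this construction. We write his iteration as

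$$
x^+=x-\rho Hg,\qquad H^+=H+V\Lambda V^T,\qquad u^+=\frac{\beta u-\alpha v}{\|y\|^2}. \tag{1.1}
$$

Here $g$ is the gradient of $F$ at $x$, $H$ is symmetric positive definite, and

$$
d=x^+-x,\quad y=g^+-g,\quad v=d-Hy,\quad V=[u,v],\quad \alpha=u^Ty,\quad\beta=v^Ty .
$$

The symmetric $2\times2$ matrix $\Lambda$ satisfies $\Lambda V^Ty=(0,1)^T$, so that $H^+y=d$. Put $\varphi=-\det\Lambda$. For $\beta\ne0$ we recover the formula of [2],

$$
H^+=H+\big(vv^T-\varphi(\beta u-\alpha v)(\beta u-\alpha v)^T\big)/\beta .
$$

As in [2], let $\varepsilon=u^TH^{-1}u$, $\sigma=u^TH^{-1}v$, $\tau=v^TH^{-1}v$, $\gamma=\sigma+\alpha$ and $\delta=\tau+\beta$. The number $\varphi\varepsilon\tau$ does not depend on the length of $u$. A *reset* replaces $u$ by a multiple of $d$ before the update and leaves $H$ alone.

Quadratic termination is sought in the hope of fast convergence on other functions. We examine whether this hope is justified. Throughout, $n\ge2$, $F\in C^2(\mathbb R^n)$ has minimizer $x^*$, and

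$$
m_1I\preceq\nabla^2F(x)\preceq m_2I,\qquad \|\nabla^2F(x)-G^*\|\le L\|x-x^*\|, \tag{1.2}
$$

where $m_1>0$ and $G^*=\nabla^2F(x^*)$. The steplength $\rho>0$ satisfies

$$
(1-\varepsilon_1)g^Td\le F^+-F\le\varepsilon_1g^Td,\qquad 0<\varepsilon_1<1/2, \tag{1.3}
$$

and $\rho=1$ is taken whenever it is admissible. We write $e_k=\|x_k-x^*\|$ and consider only runs with $e_k\neq0$. An estimate $e_{k+K}=O(e_k^p)$ with $p>1$ and $e_k\to0$ gives R-order at least $p^{1/K}$.

The main result is Theorem 5.1. With $\varphi=1/\alpha^2$ and a test for resetting $u$, the iteration converges Q-superlinearly from every $x_0$ and every positive definite $H_0$, and

$$
e_{k+n+2+j}=O\big(e_k^{1+j/12}\big)\qquad\text{for each fixed } j\ge1 .
$$

An iteration costs $O(n^2)$ operations and, eventually, one evaluation of $F$ and $g$. Theorem 3.1 gives similar estimates for the updates of [2], including the optimally conditioned one. It assumes bounded matrices and inverses, and a suitable bound on $\varphi\varepsilon\tau$. Theorem 5.2 gives safeguards under which these updates can be used with no assumption on the matrices. Theorem 4.1 shows that the bound on $\varphi\varepsilon\tau$, which appears in [2] only as a detail of implementation, cannot be omitted in general.

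Davidon's ideas were analysed by Schnabel [3], and projected updates with restarts by Gay and Schnabel [4]. Termination on quadratics has been revisited in [5]. To our knowledge, no R-order above one has been proved for the rank-two methods (1.1) with inexact line searches.

For Broyden's class, R-order $2^{1/n}$ is known with exact [6] or sufficiently accurate [7] line searches. Higher orders are known under an additional assumption on the iterates [8]. The rank-one method converges in a multistep sense if its matrices stay bounded and positive definite and its denominators are controlled [9].

Orders of the form $1+(1+o(1))(\ln n)/n$ are known for other methods. These are the secant method with steps in general position [10], difference Newton methods when counted per evaluation [11], and updates that use second derivatives of $F$ [12], [13]. The method of [13] is a globally convergent BFGS method which computes exact eigenpairs involving the Hessian. Theorem 5.1 obtains such an order from a positive definite update that uses only the gradients at the iterates.

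## 2. ANALYSIS OF ONE ITERATION

A linear change of variables affects (1.1) only through the length of $u$. We therefore assume $G^*=I$. The relation $A\lesssim B$ means $A\le CB$ with $C$ independent of the iteration, and $A\asymp B$ means that both $A\lesssim B$ and $B\lesssim A$. Constants may depend on $F$, $n$, the run and the number of steps being compared. Let $\chi$ be the angle between $d$ and $-g$, and put

$$
\theta=\|v\|/\|y\|,\qquad \pi=e^+/e .
$$

**Lemma 2.1.** We have $e_j\lesssim e_k$ for $j\ge k$, $\ \|d-y\|\lesssim e\|y\|$, and

$$
F-F^+\gtrsim (F-F(x^*))\cos^2\chi . \tag{2.1}
$$

If the matrices $H_k$ and $H_k^{-1}$ are bounded, then $e_k\to0$ and $\|y\|\asymp\|y\|/\rho\asymp e$. Moreover, for large $k$, we have $\pi\lesssim\theta\lesssim1$, and $\rho=1$ whenever $\theta$ is below a fixed positive constant.

**Proof.** The first two estimates follow from (1.2) and the decrease of $F$. Taylor's formula and (1.3) give $\|d\|^2\asymp-g^Td$. Hence $\|d\|\asymp\|g\|\cos\chi$, and (2.1) follows.

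With bounded matrices, $\cos\chi\gtrsim1$. This gives $e_k\to0$ and the estimates of $y$. Put $s=-Hg$. Dividing $v=d-Hy$ by $\rho$, we find $g+s=O(\theta+e)\|s\|$. Therefore

$$
F(x+s)-F(x)=\big(\tfrac12+O(\theta+e)\big)g^Ts .
$$

For small $\theta$ and $e$, the unit step is thus accepted. Then $v=-Hg^+$ and $\pi\lesssim\theta$. For $\theta$ bounded away from zero, use $\pi\lesssim1$. □

On a quadratic function one can count the dimensions in which $H$ is already correct. We replace this count by two regularized determinants. For $0<h\le1$ let

$$
Z=H-I+\mathrm ihI,\qquad R=Z^{-1},\qquad \Delta(H)=|\det Z|,\qquad M(H,u)=\Delta(H)\|Ru\| ,
$$

where $\mathrm i$ is the imaginary unit. The matrix $R$ is complex symmetric and $\|R\|\le1/h$. For bounded $H$,

$$
h^n\le\Delta\lesssim1,\qquad \|u\|\Delta\lesssim M\le\|u\|\Delta/h . \tag{2.2}
$$

**Lemma 2.2.** Let $H$ and $H^+$ be bounded, let $u,v\ne0$, and let $\|d-y\|\le h\|y\|$. Write $\Delta^+=\Delta(H^+)$ and $M^+=M(H^+,u^+)$. Then, with constants independent of $h$:

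- (a) $M^+\lesssim hM$;
- (b) $\theta^2M^+\lesssim\|u^+\|\Delta$;
- (c) $\theta^2\|u\|\Delta^+\lesssim hM$, provided that $|\varphi|\varepsilon\tau\lesssim1$;
- (d) $\theta^2\Delta^+\lesssim\Delta$.

**Proof.** Scale $d$ and $y$ so that $\|y\|=1$. Then $v=\zeta-Zy$, where $\zeta=d-y+\mathrm ihy$ and $\|\zeta\|\le2h$. Hence $\|Rv\|\le3$. Put $p=V^Ty$ and $X=I+V^TRV\Lambda$. We have

$$
\det Z^+=\det Z\det X,\qquad Z^+RV=VX^T,\qquad Xp=V^T(y+Rv)=V^TR\zeta . \tag{2.3}
$$

(a) Let $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, so that $u^+=VJp$. Since $X^TJX=(\det X)J$, (2.3) gives

$$
Z^+RVJXp=(\det X)u^+ .
$$

Consequently

$$
M^+=\Delta\,\|RVJXp\|=\Delta\,\big\|(\zeta^TRv)Ru-(\zeta^TRu)Rv\big\|\le12hM .
$$

(b) Adding a multiple of $v$ to $u$ changes neither $u^+$ nor the form of the update. We may thus assume $u\perp v$, the case $u=0$ being trivial. By (a) and (2.2), $M^+\lesssim\|u\|\Delta$.

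Let $y'$ be the orthogonal projection of $y$ on the span of $u$ and $v$. Then $\|u^+\|=\theta\|u\|\|y'\|$. Also $v=(H^+-H)y'$, so $\|y'\|\gtrsim\theta$. This proves (b).

(c) Normalize both columns of $V$, and keep the letters $V,\Lambda,p,X$ for the corresponding quantities. The determinant of $X$ is unchanged. Now $\Lambda p=(0,\theta)^T$ and $|\det\Lambda|\lesssim1$. Multiplication by the adjugate of $\Lambda$ gives

$$
(\det\Lambda)\,p=\theta\,(-\Lambda_{12},\Lambda_{11})^T .
$$

Thus $\Lambda_{11}$ and $\Lambda_{12}$ are $O(\|p\|/\theta)$. Since $V\Lambda V^T$ is bounded, $\Lambda_{22}=O(1+\|p\|/\theta)$. The inequality $\theta\le\|\Lambda\|\|p\|$ now forces $\|p\|\gtrsim\theta$, and so $1+\|\Lambda\|\lesssim\|p\|/\theta$.

Put $W_1=\|Ru\|/\|u\|$ and $W_2=\|Rv\|/\theta\le3/\theta$. Both are $\gtrsim1$. Row $i$ of $X$ is $O(W_i\|p\|/\theta)$, whereas component $i$ of $Xp$ is $O(hW_i)$ by (2.3). For a unit vector $q\perp p$ we obtain

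$$
|\det X|=\frac{|\det[Xp,Xq]|}{\|p\|}\lesssim\frac{hW_1W_2}{\theta}\lesssim\frac{hW_1}{\theta^2}.
$$

This is (c).

(d) Choose a unit vector $u'\perp v$ such that $u$ lies in the span of $u'$ and $v$. In the orthonormal basis $u',v/\theta$, the matrix of $H^+-H$ is bounded. The proof of (c) therefore applies with $u'$ in place of $u$, and $hM(H,u')\le\Delta$. □

Suppose that iteration $k+1$ uses the inherited vector $u_{k+1}\neq0$ and has $|\varphi|\varepsilon\tau\lesssim1$. Applying (b) to iteration $k$ and (c) to iteration $k+1$, we get

$$
(\theta_k\theta_{k+1})^2\Delta_{k+2}\lesssim h\,\Delta_k . \tag{2.4}
$$

No independence of the steps is needed here. Since $\Delta$ cannot fall below $h^n$, repeated use of (2.4) forces the product of the numbers $\theta_k$ to be small.

## 3. METHODS WITH A BOUNDED PARAMETER

Let $P$ be the $H^{-1}$-orthogonal projection on the span of $u$ and $v$. Put $\omega=1-\sigma^2/(\varepsilon\tau)$ and

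$$
a=(PHy)^TH^{-1}PHy,\qquad b=(PHy)^TH^{-1}Pd,\qquad c=(Pd)^TH^{-1}Pd .
$$

Then $\beta=b-a$, $\delta=c-b$ and $b\tau=ac-b^2+\beta\delta$. By [2, Lemma 5.1], the first five updates of [2, Table 1] have the following values of $\varphi\varepsilon\tau\omega$:

$$
\frac{ac-b^2}{ab},\qquad\frac{ac-b^2}{b^2},\qquad\frac{2(ac-b^2)}{(a+b)b},\qquad\frac\tau b,\qquad\frac{ac-b^2-\beta\delta}{ab}. \tag{3.1}
$$

The second is the projected BFGS update. The optimally conditioned method uses the fifth value, or zero if that value is negative. The sixth method uses zero if $\beta\delta>0$ and the fifth value otherwise. When $\beta=0$, these updates are given by Davidon's formula [2, (1.1)].

Fix one of the six methods and a number $\Phi>0$. We consider the following rule.

- (R1) If $u\ne0$, $\omega>0$, $b>0$ and the chosen update has $0\le\varphi\varepsilon\tau\le\Phi$, use it.
- (R2) Otherwise, if $u\neq0$ and $\beta\delta>0$, use $\varphi=0$.
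- (R3) Otherwise reset $u$ and make any positive definite update (1.1).

This is the selection made in [2, Algorithm 6.1], where $\Phi=10^4$. We omit its restarts of $H$, its formula of last resort and its special treatment of $\omega=0$ and $\beta=0$.

**Lemma 3.1.** Let the eigenvalues of $H_kG^*$ lie in $[1/N,N]$ for large $k$, and let $\Phi>2N^3$. If iterations $k-1$ and $k$ both use (R3), then $\theta_k^2\lesssim e_{k-1}$.

**Proof.** Mark quantities of iteration $k-1$ by a minus sign. Put $h=e_{k-1}$ and scale so that $\|y\|=1$. Suppose that $h=o(\theta^2)$ along a sequence of such iterations.

The previous iteration was a reset, so $Hg=H_-g_-+d_-+(H-H_-)g_-$ lies in the span of $d_-$ and $v_-$. As $d_-^Ty_->0$, this is also the span of $d_-$ and the inherited vector $u$. Write $d=td_-+s$, where $s$ is a multiple of $u$. The two terms are $H^{-1}$-orthogonal because $u^Ty_-=0$. Hence both are bounded, and

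$$
v=s-H(y-ty_-)=s-Hs+O(h),\qquad t\,d_-^TH^{-1}v=t(y_-^Td-d_-^Ty)=O(h). \tag{3.2}
$$

In particular $\|s\|\gtrsim\theta$ and $u\ne0$. Put $c_0=s^TH^{-1}s$ and $\delta_0=s^TH^{-1}v$. Then

$$
\delta_0=c_0-\|s\|^2+O(h)=\delta+O(h).
$$

Since (R2) was not used, $\beta\delta\le0$. This means $\beta\le0\le\delta\le\tau$. It follows that $|\delta_0|\le(1+o(1))\tau$ and $|\delta_0|\le(1-1/N+o(1))c_0$. Therefore

$$
\omega=1-\frac{\delta_0^2}{c_0\tau}\ge\frac1N-o(1).
$$

Now (3.2) gives $P(td_-)=O(h/\theta)=o(\|s\|)$. Hence $Pd=s+o(\|s\|)$ and $PHy=Pd-v=Hs+o(\|s\|)$. Up to factors $1+o(1)$, the numbers $a,b,c$ equal $s^THs$, $s^Ts$ and $s^TH^{-1}s$. Thus $b>0$ and $ac/b^2\le N^2+o(1)$.

Because $a\ge b$ and $c\ge b$, all values (3.1) lie in $[0,2ac/b^2]$. So $0\le\varphi\varepsilon\tau\le2N^3+o(1)$, and (R1) applies. This is a contradiction. □

**Theorem 3.1.** Let (1.2) and (1.3) hold, and let the eigenvalues of $H_kG^*$ lie in $[1/N,N]$ for large $k$. Then $x_k\to x^*$, and the following statements hold for each fixed integer $j\ge1$.

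- (a) If all late iterations (1.1) use the inherited vector $u\ne0$ and $|\varphi|\varepsilon\tau$ is bounded, then $e_{k+2(n+j)}=O(e_k^{1+j/2})$.
- (b) If the rule (R1)–(R3) is used with $\Phi>2N^3$, then $e_{k+3(n+j)}=O(e_k^{1+j/4})$.

**Proof.** Fix a large $k$. By Lemma 2.1 we can choose $h\asymp e_k$ so that $\|d-y\|\le h\|y\|$ in all iterations from $k$ on.

In case (a), multiply (2.4) over $n+j$ consecutive pairs of iterations. Using $\pi\lesssim\theta$ and (2.2), we obtain

$$
(e_{k+2(n+j)}/e_k)^2\,h^n\lesssim h^{n+j}.
$$

In case (b), we claim that for $i\ge k$

$$
(\theta_i\theta_{i+1}\theta_{i+2})^4\Delta_{i+3}\lesssim h\,\Delta_i . \tag{3.3}
$$

If iteration $i+1$ or $i+2$ is not a reset, apply (2.4) to it and its predecessor, and apply Lemma 2.2(d) to the remaining iteration. If both are resets, apply Lemma 2.2(d) three times and multiply by $\theta_{i+2}^2\lesssim h$, which holds by Lemma 3.1. This proves (3.3). Multiplication over $n+j$ triples completes the proof. □

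Taking $j=\lceil n/\ln n\rceil$, we see that the R-order is at least $1+(1-o(1))(\ln n)/(2n)$ in case (a), and at least $1+(1-o(1))(\ln n)/(3n)$ in case (b). Both exceed $2^{1/n}$ for large $n$.

## 4. THE RELATION TO DAVIDON'S METHODS

If no bound is put on $\varphi$, the updates (3.1) are those of Davidon. They retain quadratic termination, but the conclusion of Theorem 3.1 can fail. Our example starts from the two-dimensional quadratic problem studied by Powell [14] and perturbs it by cut-off functions, a device also used in [15].

**Theorem 4.1.** Let $n=2$. There are a function satisfying (1.2) and initial data with the following property. The projected BFGS method, started with $u_0=d_0$, has $\omega>0$, $b>0$ and $\rho=1$ in every iteration, its matrices and their inverses are bounded, and

$$
e_k>\exp(-C_0(k+1)^3)\qquad\text{for all }k .
$$

Its R-order is therefore one.

**Proof.** When $n=2$ and $\omega>0$, we have $P=I$, and the update is the ordinary BFGS update. Moreover $u_k\perp y_{k-1}$. It is thus enough to construct a BFGS run with $\omega_0>0$ and

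$$
v_k^Ty_{k-1}=d_k^Ty_{k-1}-y_k^Td_{k-1}\ne0\qquad(k\ge1). \tag{4.1}
$$

First apply BFGS with unit steps to $\|x\|^2/2$. Let $H^{-1}$ have eigenvalues $1$ and $\lambda>1$. Let $T\in(0,\infty)$ be the squared tangent of the angle between $d$ and the eigenvector belonging to $1$. The relation $H^+d=d$ and the determinant of the update give

$$
\lambda^+-1=\frac{\lambda-1}{1+\lambda T},\qquad T^+=\frac1{(\lambda^+)^2T},\qquad\frac{\|x^+\|}{\|x\|}=(\lambda-1)\sqrt{\frac T{1+\lambda^2T}} .
$$

So $\lambda_j$ decreases and $T_{j+2}=T_j(\lambda_{j+1}/\lambda_{j+2})^2$. It follows that $T_j$ stays in a compact subset of $(0,\infty)$. Hence $\|x_j\|\ge\exp(-C(j+1)^2)$, with $C$ locally uniform in the initial state.

Fix a small $\eta>0$ and start with $1<\lambda_0<1+\eta$ and $T_0=1$. Then $\omega_0>0$, and for a suitable $C_0$ all $j$ satisfy

$$
\|x_j\|>\exp(-C_0(j+1)^3),\qquad\|x_{j+1}\|<\eta\|x_j\|,\qquad \tfrac12I\prec H_j\prec2I . \tag{4.2}
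$$

For $k=2,3,\dots$ in turn, replace the gradient at $x_k$ by $x_k+\xi_k$ and continue the run without further perturbation. This does not move $x_0,\dots,x_k$. From index $k+2$ on, the matrices again have the eigenvalue $1$. For small $\xi_k$ they still have $1<\lambda<1+\eta$ and $0<T<\infty$. Thus (4.2) persists: for large $j$ by local uniformity, and for the remaining $j$ by continuity. Condition (4.1) at index $k-1$ excludes only a line of vectors $\xi_k$, which we avoid.

Let $f$ be a smooth function which equals $1$ near the origin and is supported in the ball of radius $1/2$. Put

$$
F(x)=\tfrac12\|x\|^2+\sum_{k\ge2}f\Big(\frac{x-x_k}{\|x_k\|}\Big)\,\xi_k^T(x-x_k).
$$

The supports are disjoint. We choose $\|\xi_k\|\le\eta\|x_k\|$ so small that the $C^3$ norms of the terms have sum less than $1/2$. Then $F$ satisfies (1.2) with $x^*=0$ and has the prescribed gradients. Finally $(F^+-F)/g^Td=\frac12+O(\eta)$, so all unit steps satisfy (1.3). □

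## 5. A GLOBALLY CONVERGENT IMPLEMENTATION

We now remove the assumption on the matrices and improve the rate. The choice $\varphi=1/\alpha^2$ gives

$$
H^+=H+\frac{uv^T+vu^T}{\alpha}-\frac{\beta\,uu^T}{\alpha^2}. \tag{5.1}
$$

This is the rank-two formula of Dennis [16] with weight vector $u$. After a reset it is the BFGS formula. The correction has at most one negative eigenvalue, and $\det H^+/\det H=(\gamma^2-\varepsilon\delta)/\alpha^2$. Hence $H^+$ is positive definite exactly when $\gamma^2>\varepsilon\delta$.

We do not normalize $u$ between resets, because its length measures how reliable its direction is. Let $\Gamma$ and $\varepsilon_2$ be arbitrary positive constants.

**Algorithm 5.1.**

*Step 1:* Choose $x$ and a symmetric positive definite $H$. Set $i:=0$.

*Step 2:* Find $\rho$ as in (1.3) and compute $d$, $y$ and $v$.

*Step 3:* If $0<i<n$, $|u^Ty|\ge\eta\|y\|$ and $\gamma^2>\varepsilon\delta$, go to Step 5.

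*Step 4:* Reset. Set $u:=d/\|d\|$ and $\eta:=\varepsilon_2\|g\|^{1/3}$. If $\operatorname{tr}H+\operatorname{tr}H^{-1}\le\Gamma+\big|\ln\|g\|\big|$, set $i:=0$. Otherwise set $i:=n$.

*Step 5:* Update $H$ by (5.1) and $u$ by (1.1). Set $x:=x^+$ and $i:=i+1$, and go to Step 2.

The inverse $H^{-1}$ can be carried along by the Woodbury formula in $O(n^2)$ operations. A *cycle* consists of a reset and the iterations following it before the next reset. It has at most $n$ iterations. We call it *regular* if the trace test in Step 4 was passed. The normalization $G^*=I$ replaces the norms in the algorithm by equivalent ones, which changes only constants within a cycle.

Number the iterations of a regular cycle $0,\dots,l-1$, and let $u_l$ be the vector produced by its last update. Put

$$
E_i=H_i-I,\qquad w_i=\frac{u_i}{\|u_i\|},\qquad\kappa_i=\frac{w_i^Ty_i}{\|y_i\|},\qquad t_i=\frac{|u_i^Ty_i|}{\|y_i\|},\qquad Q_i=I-w_iw_i^T .
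$$

Let $P_i$ be the orthogonal projection on $S_i=\operatorname{span}(u_0,\dots,u_{i-1})$.

**Lemma 5.1.** There is $h_0>0$ such that, in every regular cycle with $h:=e_0\le h_0$ and for $0\le i\le l$,

$$
d_i\in S_{i+1},\quad\|u_i\|=O(1),\quad\|E_iP_i\|=O(h^{1/3}),\quad\|P_iu_i\|+\|u_i\|\|E_iP_i\|=O(h). \tag{5.2}
$$

For $i<l$,

$$
H_{i+1}=Q_iH_iQ_i+w_iw_i^T+O(h^{1/3}). \tag{5.3}
$$

The cycle ends only by failure of the test $|u^Ty|\ge\eta\|y\|$, so that $t_l\lesssim h^{1/3}$. The constants in the $O$ terms are bounded by a fixed polynomial in $N=\max(\|H_0\|,\|H_0^{-1}\|)$.

**Proof.** By regularity, $N\lesssim1+|\ln h|$. So any fixed polynomial in $N$ times a positive power of $h$ is small when $h_0$ is small.

We use induction on $i$, including the statements $\dim S_i=i$ and $\|H_i^{\pm1}\|\le2N$. The case $i=0$ is clear, and $t_0\asymp1$. Suppose that the statements hold for $i$, and that either $i=0$ or $|u^Ty|\ge\eta\|y\|$. Drop the index and scale so that $\|y\|=1$.

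Put $r=h/\|u\|$. Since $t=\|u\||\kappa|\gtrsim h^{1/3}$, we have

$$
r/\kappa^2=h\|u\|/t^2=O(h^{1/3}),\qquad \|Pw\|+\|EP\|=O(r),\qquad h=O(r).
$$

In particular $w\notin S_i$, and so $i<n$. Write $d=\mu w+p$ with $p\in S_i$. Then $\mu$ and $p$ are $O(1)$, and $\kappa=\mu+O(r)$. Therefore

$$
v=-Ey+O(h)=-\kappa Ew+O(r),\qquad Pv=O(r),\qquad\beta=-\kappa^2w^TEw+O(r). \tag{5.4}
$$

Substitution into (5.1) and (1.1) gives

$$
E^+=QEQ+O(r/\kappa^2),\qquad u^+=\kappa^2\|u\|\,QEw+O(h). \tag{5.5}
$$

The first relation proves (5.3). The spectrum of $QHQ+ww^T$ lies in the convex hull of $1$ and the spectrum of $H$. Thus the bounds $\|H^{\pm1}\|\le2N$ survive $n$ steps, and $H^+$ is positive definite. The other two tests of Step 3 are therefore passed.

Next, $P^+=P+ww^T+O(r)$. Hence $P^+QEw=O(r)$ and $E^+P^+=O(r/\kappa^2)$. By (5.5), $\|u^+\|=O(\kappa^2\|u\|)$ and $P^+u^+=O(h)$. These relations give all the estimates in (5.2) for $i+1$.

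Finally, $H^+y=d$ and (5.1) give, in the original scaling,

$$
H^+g^+=Hg+d+\frac{v^Tg}{\alpha}\,u-\frac{u^Tg}{\alpha^2}\|y\|^2u^+ . \tag{5.6}
$$

So $d_{i+1}\in S_{i+2}$. □

The next lemma uses the potential function of Byrd and Nocedal [17].

**Lemma 5.2.** In Algorithm 5.1 the matrices $H_k$ and $H_k^{-1}$ are bounded, all late cycles are regular, and $\theta_k\to0$.

**Proof.** Let $\psi(H)=\operatorname{tr}H^{-1}+\ln\det H\ge n$. The trace and determinant formulas for a BFGS update give, with $q=d^TH^{-1}d/\|d\|^2$,

$$
\psi^+-\psi=\frac{\|y\|^2}{y^Td}-\ln\frac{y^Td}{\|d\|^2}-\frac q{\cos^2\chi}+\ln q\le\ln\cos^2\chi+O(e). \tag{5.7}
$$

This applies to every reset.

The matrix $QHQ+ww^T$ is the BFGS update for the pair $(w,w)$. By (5.3), every iteration of a regular cycle with sufficiently small $h$ satisfies

$$
\psi^+\le\psi-\Omega+h^{1/4},\qquad\Omega=(q'-1-\ln q')+\frac{\|H^{-1}w-q'w\|^2}{q'}\ge0, \tag{5.8}
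$$

where $q'=w^TH^{-1}w$. Only finitely many regular cycles have $h$ above a given positive level. Indeed, at the start of such a cycle the trace test bounds $\cos\chi$ from below, and (2.1) reduces $F-F(x^*)$ by a fixed factor.

Sum (5.7) over the resets, and (5.8) over the other iterations, of the first $j$ cycles. We find that the sum of $-\ln\cos^2\chi$ over these resets is at most $Cj$. At least half of them therefore have $\cos^2\chi\ge\exp(-2C)$. By (2.1), and since cycles have length at most $n$, the errors decrease R-linearly.

The error terms in (5.7) and (5.8) are now summable, so $\psi$ is bounded. Hence $H_k$ and $H_k^{-1}$ are bounded, and all late cycles are regular. Summation of (5.8) gives $\Omega\to0$, whence $Ew\to0$. By (5.4), $\theta\to0$. □

From now on the constants of Lemma 5.1 are uniform. We show that a cycle can end only after substantial progress.

**Lemma 5.3.** In every late cycle, with $h=e_0$, we have $\varphi\varepsilon\tau\lesssim1$ and

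$$
\|u_{i+1}\|\gtrsim\|u_i\|\,\pi_i^2\pi_{i+1}\qquad(i+1<l), \tag{5.9}
$$

$$
T_l:=\prod_{i=0}^{l-1}\pi_i\pi_{i+1}^2\lesssim h^{1/3}. \tag{5.10}
$$

**Proof.** For $i<l$, (5.4) and Lemma 2.1 give $\pi_i\lesssim\theta_i\lesssim|\kappa_i|$. Hence $\varphi\varepsilon\tau\asymp\theta^2/\kappa^2\lesssim1$.

In the notation of Lemma 5.1, $H^{-1}p=p+O(r)$ and $w^Tp=O(r)$. Since $g=-H^{-1}d/\rho$, it follows that $|w^Tg|\lesssim|\kappa|e$. Thus (5.6) yields

$$
\frac{d_{i+1}}{\|y_{i+1}\|}=\mu_{i+1}w_{i+1}+p_{i+1},\qquad p_{i+1}\in S_{i+1},\qquad t_i\pi_i|\mu_{i+1}|\lesssim\|u_{i+1}\|. \tag{5.11}
$$

The term with $\mu_{i+1}$ is absent if $u_{i+1}=0$.

If $i+1<l$, then $|\mu_{i+1}|\asymp|\kappa_{i+1}|\gtrsim\pi_{i+1}$. This proves (5.9), and also $t_{i+1}\gtrsim t_i\pi_i\pi_{i+1}^2$. Consequently $t_{l-1}\gtrsim T_{l-1}$, where $T_0=1$.

Suppose that $T_l/h^{1/3}\to\infty$ along a sequence of cycles. Since all $\pi_i$ are bounded, $h^{1/6}=o(\pi_l)$. By (5.2) and (5.11),

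$$
\pi_l\lesssim\theta_l\lesssim|\mu_l|+h^{1/3},
$$

so $|\mu_l|\gtrsim\pi_l$. Then (5.11) gives $\|u_l\|\gtrsim T_{l-1}\pi_{l-1}\pi_l\gtrsim T_l$.

By (5.2), $P_lw_l=O(h^{2/3})$. Hence $\kappa_l=\mu_l+O(h^{2/3})$ and $|\kappa_l|\gtrsim\pi_l$. It follows that $t_l\gtrsim T_{l-1}\pi_{l-1}\pi_l^2=T_l$. This contradicts $t_l\lesssim h^{1/3}$. □

**Theorem 5.1.** Let $F$ satisfy (1.2). For every starting point and every symmetric positive definite initial matrix, Algorithm 5.1 converges to $x^*$ Q-superlinearly and eventually takes unit steps. For each fixed integer $j\ge1$,

$$
e_{k+n+2+j}=O\big(e_k^{1+j/12}\big). \tag{5.12}
$$

In particular, the convergence is $(n+14)$-step quadratic, and the R-order is at least

$$
\max_{j\ge1}\Big(1+\frac j{12}\Big)^{1/(n+2+j)}\ge\exp\frac{\ln n-\ln\ln n-O(1)}{n}. \tag{5.13}
$$

**Proof.** The first statements follow from Lemmas 5.2 and 2.1.

Fix a large $k$ and put $K=n+2+j$. Choose $h\asymp e_k$ as in the proof of Theorem 3.1, and let $\Pi=e_{k+K}/e_k$. The cycles divide the iterations $k,\dots,k+K-1$ into $\nu$ nonempty segments.

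Consider a segment $s,\dots,i$, and let $u_s$ be the vector actually used in iteration $s$. Lemma 2.2(a) and (2.2) give

$$
M_i\lesssim h^{i-s}M_s\le h^{i-s-1}\|u_s\|\Delta_s .
$$

Lemma 2.2(c) gives $\pi_i^2\|u_i\|\Delta_{i+1}\lesssim hM_i$. By (5.9), $\pi_i^2\|u_i\|\gtrsim\|u_s\|(\pi_s\cdots\pi_i)^3$. Therefore

$$
(\pi_s\cdots\pi_i)^3\Delta_{i+1}\lesssim h^{i-s}\Delta_s .
$$

We multiply over all segments and use (2.2) to obtain

$$
\Pi^3\lesssim h^{K-n-\nu}. \tag{5.14}
$$

All segments except the first and the last are complete cycles, and each of them is followed by another of our $K$ iterations. Multiply (5.10) over these cycles. No $\pi_i$ occurs with a total exponent above $3$, so

$$
\Pi^3\lesssim h^{(\nu-2)/3}. \tag{5.15}
$$

For $\nu\le2$ this estimate is trivial.

The product of (5.14) and the cube of (5.15) is $\Pi^{12}\lesssim h^{K-n-2}=h^j$, which is (5.12). Take $j=12$ for quadratic convergence and $j=\lceil n/\ln n\rceil$ for (5.13). □

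For comparison, the secant order in [10] is the positive root of $t^{n+1}=t^n+1$. Its logarithm is $(\ln n-\ln\ln n+o(1))/n$, so (5.13) agrees with it in the first two terms.

We can also admit the updates of Section 3. Fix any $\Phi>0$. When Step 3 fails and there is an inherited vector $u\ne0$, allow Steps 4 and 5 to be replaced by a *free iteration*. This is any iteration (1.1) with that vector for which $H^+$ is positive definite and

$$
|\varphi|\varepsilon\tau\le\Phi,\qquad\operatorname{tr}H^++\operatorname{tr}(H^+)^{-1}\le\Gamma .
$$

After it, set $i:=n$ and return to Step 2. Any number of free iterations may follow one another.

**Theorem 5.2.** Let $F$ satisfy (1.2). For arbitrary initial data and any use of free iterations, the matrices and their inverses are bounded, $x_k\to x^*$, and $e_{k+3(n+j)}=O(e_k^{1+j/8})$ for each fixed integer $j\ge1$.

**Proof.** Count each free iteration as a separate cycle. Lemma 5.1 remains valid for the regular cycles. After a free iteration, $\psi$ is at most a fixed constant, and the next step has $\cos\chi\gtrsim1$.

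Among the first $j$ cycles, either half are free or half begin with a reset. In the latter case, the sum of $-\ln\cos^2\chi$ over the resets is still $O(j)$. In both cases, a fixed fraction of the steps has $\cos\chi\gtrsim1$. R-linear convergence and boundedness of $\psi$ follow as in Lemma 5.2. Hence Lemma 5.3 holds for all late cycles that begin with a reset.

Every late iteration now has $|\varphi|\varepsilon\tau\lesssim1$. If iterations $i+1$ and $i+2$ are both resets, (5.10) with $l=1$ gives $(\pi_i\pi_{i+1}\pi_{i+2})^6\lesssim h$. The proof of (3.3) therefore yields

$$
(\pi_i\pi_{i+1}\pi_{i+2})^8\Delta_{i+3}\lesssim h\Delta_i .
$$

Multiply over $n+j$ triples and use (2.2). □

## 6. CONCLUSION

Under (1.2), the auxiliary vector of Davidon and Lukšan can replace exact line searches on nonquadratic functions. With a reset test it gives global and $(n+O(1))$-step quadratic convergence, and an R-order whose logarithm is at least $(1-o(1))(\ln n)/n$. Quadratic termination alone does not give this, as Theorem 4.1 shows.

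The rate estimates are asymptotic and assume exact arithmetic, and we have not optimized the constants $12$ and $14$. The tests of Algorithm 5.1 may interrupt finite termination on a quadratic function. Theorem 3.1 remains conditional on bounded matrices and inverses; we have not proved that the original safeguards of [2] ensure this. No numerical experiments are reported.
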